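# Superexponential Regret Bounds for Gaussian Process Bandits with Four Times Differentiable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

It was shown in (de Freitas et al., 2012) that a Gaussian process (GP) sample on a subset of $\mathbb R^d$ can be maximized from exact observations with regret $\mathcal O\big(e^{-\tau t/(\ln t)^{d/4}}\big)$, provided that the kernel is four times differentiable and the sample is regular near its maximum. This paper asks what those four derivatives are worth. For every non-degenerate kernel with four continuous derivatives, stationary or not, we show that a branch and bound algorithm has regret $\mathcal O(e^{-\tau t\ln t})$ with high probability, where $\tau$ depends only on $d$. The search space may be any compact set, the prior mean may be any continuous function, and nothing is assumed about the sample. Over this class of kernels the rate is optimal up to the value of $\tau$. Four is also an exact threshold: with $2s\in(2,4)$ derivatives the optimal rate is only polynomial, with exponent $2s/(d(2-s))$, and the same algorithm attains it.

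## 1. Introduction

Consider a function $f$ drawn from a known GP prior on a compact set $\mathcal D\subset\mathbb R^d$. An algorithm chooses points $x_1,x_2,\dots$ one at a time and sees each value $f(x_t)$ exactly. Its aim is to make the regret

$$r(x_t)=\max_{\mathcal D}f-f(x_t)$$

small as quickly as possible.

The analysis of this problem in (de Freitas et al., 2012) rests on a balance. If the kernel has four derivatives, sampling at resolution $\delta$ leaves an uncertainty of order $\delta^2$. If the sample falls off quadratically from its maximum, an uncertainty of $\delta^2$ confines the maximizer to a region of size $\delta$. Each halving of $\delta$ therefore costs a nearly constant number of samples, and the regret decays nearly geometrically.

Since the two exponents match exactly, one might expect that four derivatives are worth a geometric rate and no more. Faster local methods, such as successive parabolic interpolation (Brent, 1973), get their rates from additional regularity of the Hessian. A four times differentiable kernel does not even guarantee that the sample has a continuous Hessian.

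We show that this expectation is wrong. The optimal rates over non-degenerate kernels are as follows.

| Derivatives of the kernel | Optimal regret over the class |
|---|---|
| $2s$, with $1<s<2$ | $t^{-2s/(d(2-s))+o(1)}$ |
| $4$ | $e^{-\Theta(t\ln t)}$ |

The reason for the second line is that the bound $\delta^2$ on the uncertainty can be nearly tight only at a sparse set of scales. This can fail around a prescribed point, and the maximizer may well have a singular distribution, since $\mathcal D$ and the mean are arbitrary. We prove that it nevertheless holds on the near-optimal sets of the sample.

Earlier guarantees that apply at this level of smoothness are, to our knowledge, at best geometric. Under assumptions on the shape of the peak, (Munos, 2011) obtains $e^{-ct}$ when the shape is known, and (Bartlett et al., 2019) obtain $e^{-ct/\ln t}$ when it is not. The bounds of (Shekhar & Javidi, 2018) involve a random near-optimality dimension and are exponential when it vanishes. The rate in (Tran-The et al., 2021) is of the form $t^{-\sqrt t}$. For rougher kernels ($s\le1$, with no non-degeneracy assumption), (Grünewälder et al., 2010) found the rate $t^{-s/d}$ up to logarithms. Worst-case results over a ball of a reproducing kernel Hilbert space, such as (Bull, 2011), concern a different problem.

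The closest work on the probabilistic side is (Ota, 2026). It gives sharp bounds on the radius of the set of near-maximizers of a general GP. It also studies the limiting shape of that set by splitting off a finite-rank part of the process and applying Alexandrov's theorem. Our Proposition 1 is a variant of those radius bounds, included for completeness. Our Proposition 2 uses the same splitting to control a different quantity: how well a bounded number of samples determines $f$ on the near-optimal set, scale by scale.

## 2. Gaussian process bandits

### 2.1. Gaussian processes

Let $\kappa$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=\kappa(\cdot,x)$. We write $f=m+g$, where $m$ is a known continuous function on $\mathcal D$ and $g\sim\mathrm{GP}(0,\kappa)$. Thus $\|\phi(x)-\phi(y)\|^2=\operatorname{Var}(f(x)-f(y))$. For $1<s\le2$ we use two conditions.

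- **(S$_s$)** The map $\phi$ is $C^1$, and $D\phi$ is Hölder of order $s-1$ on bounded sets.
- **(N)** There is $a>0$ with $\|\phi(x)-\phi(y)\|\ge a|x-y|$ for all $x,y\in\mathcal D$.

Condition (S$_s$) is what we mean by "$2s$ derivatives". If $\kappa$ is $C^4$ near the diagonal, then $\phi$ is $C^2$ and (S$_2$) holds. Under (S$_s$) we may take $f$ to be continuous.

By compactness, (N) holds whenever increments between distinct points have positive variance and the gradient has a non-singular covariance. This covers every stationary kernel that satisfies (S$_s$) and has a spectral density.

Let $P_t$ be the orthogonal projection onto the span of $\phi(x_1),\dots,\phi(x_t)$. Given the first $t$ observations, $f$ is a GP with a continuous mean $\mu_t$ and feature map $\phi_t=(I-P_t)\phi$. Its standard deviation is $\sigma_t=\|\phi_t\|$. We write $\mathbb E_t$ for expectation under this posterior.

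### 2.2. Confidence envelopes

The algorithm keeps a compact relevant region $\mathcal R_t$. On it, $f$ is bracketed by $\mu_t\pm b_t$, where

$$\bar\sigma_t=\max_{\mathcal R_t}\sigma_t,\qquad b_t=\mathbb E_t\max_{\mathcal R_t}|f-\mu_t|+\bar\sigma_t\sqrt{2\ln\frac{4(t+1)^2}{\alpha}}. \tag{1}$$

Here $\alpha\in(0,1)$ is the permitted failure probability. Both quantities are determined by the posterior, so no lattice or smoothness parameter has to be supplied.

### 2.3. The algorithm

---
**Algorithm 1** Greedy Branch and Bound

Input: $\mathcal D$, $m$, $\kappa$ and $\alpha$. Set $\mathcal R_0=\mathcal D$.

**for** $t=0,1,2,\dots$

- **Sample where the uncertainty is largest.** Observe $f$ at the lexicographically first $x_{t+1}\in\operatorname{argmax}_{\mathcal R_t}\sigma_t$.
- **Discard.** Set $\mathcal R_{t+1}=\{x\in\mathcal R_t:\ \mu_t(x)+b_t\ge\max_{\mathcal R_t}\mu_t-b_t\}$.

---

The discarding step follows (de Freitas et al., 2012), without their enclosing ball. Sampling the largest variance in a relevant region appears in (Contal et al., 2013). Our contribution is the analysis. We count evaluations of $f$ and ignore the cost of computing with the posterior.

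## 3. Analysis

The analysis concerns the near-optimal sets

$$\mathcal S(\varepsilon)=\{x\in\mathcal D:r(x)\le\varepsilon\}.$$

All proofs are in the appendix. The first fact is that these sets are small.

**Proposition 1 (Quadratic Growth).** *Let $w=\mathbb E\max_{\mathcal D}g$ and $v=\max_{\mathcal D}\kappa(x,x)$. For every $c>0$, with probability at least $1-2cw-2c^2v$, there is $x_M\in\mathcal D$ such that*

$$f(x)\le f(x_M)-c\|\phi(x)-\phi(x_M)\|^2\quad\text{for all }x\in\mathcal D. \tag{2}$$

Letting $c\to0$ shows that (2) holds almost surely with a random $c>0$. Under (N), the maximizer $x_M$ is therefore unique and $\operatorname{diam}\mathcal S(\varepsilon)=\mathcal O(\sqrt\varepsilon)$.

Next, put $p=2d^2+2d+1$ and $q=4d+6$. The Kolmogorov width of a set $\mathcal A\subseteq\mathcal D$ is

$$\operatorname{wid}(\mathcal A)=\inf_{\dim V\le p}\ \sup_{x\in\mathcal A}\operatorname{dist}(\phi(x),V),$$

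where $V$ ranges over linear subspaces of $\mathcal H$. Under (S$_2$), Taylor's formula gives $\operatorname{wid}\mathcal S(\varepsilon)=\mathcal O(\varepsilon)$. Our key estimate says that the width is much smaller at all but a few scales.

**Proposition 2 (Width Bound).** *Assume (S$_2$) and (N). There are $c,C>0$, depending only on $\kappa$, $\mathcal D$ and $\alpha$, such that with probability at least $1-\alpha/2$, inequality (2) holds and*

$$\#\{j\ge0:\ \operatorname{wid}\mathcal S(4^{-j})\ge\theta\,4^{-j}\}\le C\theta^{-q}\quad\text{for all }\theta\in(0,1). \tag{3}$$

### 3.1. Optimal regret rates

**Theorem 3.** *Fix the following:*

1. *a number $\alpha\in(0,1)$ and a non-empty compact set $\mathcal D\subset\mathbb R^d$;*
2. *a kernel $\kappa$ satisfying (S$_s$) and (N), where $1<s\le2$;*
3. *a continuous mean $m$ on $\mathcal D$.*

*There is a constant $A$, depending only on $\kappa$, $s$, $\mathcal D$ and $\alpha$, such that with probability at least $1-\alpha$ the points of Algorithm 1 satisfy the following for all $t\ge2$.*

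*(a) If $s=2$, then*

$$r(x_t)\le A\,e^{-\tau t\ln t},\qquad \tau=\frac1{(2d^2+2d+3)(4d+8)}.$$

*(b) If $s<2$, then*

$$r(x_t)\le A\,t^{-\gamma}(\ln t)^{1/(2-s)},\qquad \gamma=\frac{2s}{d(2-s)}.$$

The matching lower bounds hold even for the best point found so far. Write $r_t^*=\min_{i\le t}r(x_i)$.

**Theorem 4.** *Let $\mathcal D$ be the closed unit ball, and let $m$ be continuous on $\mathcal D$ and $C^2$ in its interior $\mathcal D^\circ$. For each $s\in(1,2]$ there is a stationary isotropic kernel of class $C^{2s}$, satisfying (S$_s$) and (N), with the following property. For every algorithm, possibly randomized, almost surely on the event $\{x_M\in\mathcal D^\circ\}$:*

*(a) if $s=2$, then $r_t^*\ge e^{-9t\ln t}$ for all large $t$;*

*(b) if $s<2$, then $\limsup_{t\to\infty}\ln r_t^*/\ln t\ge-\gamma$.*

*The event $\{x_M\in\mathcal D^\circ\}$ has positive probability for $m=0$, and probability one for $m(x)=\sqrt{1-|x|^2}$.*

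The cumulative regret at time $t$ is at least $t\,r_t^*$, and $\gamma>1$ exactly when $s>2d/(d+2)$. This gives the following.

**Corollary 5.** *If $2s>4d/(d+2)$, the cumulative regret of Algorithm 1 is bounded with probability at least $1-\alpha$. If $2<2s<4d/(d+2)$, then in the setting of Theorem 4 every algorithm has unbounded cumulative regret, almost surely on $\{x_M\in\mathcal D^\circ\}$.*

Four is thus also the least number of derivatives that gives bounded cumulative regret in every dimension.

### 3.2. Remarks on the main theorems

#### 3.2.1. On the statements

**A. Assumptions on the sample.** Theorem 2 of (de Freitas et al., 2012) assumes either a quadratic interior peak or a smooth boundary with a non-vanishing gradient. Theorem 3 assumes (N) instead, which can be checked from the kernel. The search space may have cusps or be a Cantor set, and the mean may be nowhere differentiable.

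**B. The constants.** The rate $\tau$ is independent of the sample and the kernel. The constant $A$ is deterministic and independent of $m$. In the proof, the constants chosen for $\mathcal D$ also serve for all its compact subsets, so the bound is uniform over finite lattices in $\mathcal D$.

**C. The meaning of optimality.** Theorem 4 concerns the class of kernels with a given number of derivatives. Particular kernels in the class can be easier. For $s<2$, the lower bound holds along a sequence of times, which rules out any better exponent in Theorem 3(b).

#### 3.2.2. Outline of the proof of Theorem 3

Suppose that $s=2$, the horizon is $T$, and the relevant region lies in $\mathcal S(\varepsilon)$. Covering this set by small cells shows that $\mathcal O((\ln T)^{d/4})$ samples divide $\varepsilon$ by four. We call this a *slow move*. Slow moves alone reproduce the rate of (de Freitas et al., 2012).

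If instead $\operatorname{wid}\mathcal S(\varepsilon)<\theta\varepsilon$, then $p+1$ samples multiply $\varepsilon$ by roughly $\theta$. We call this a *fast move*. Take $\theta$ to be a small negative power of $T$. By Proposition 2, the scales that admit no fast move use up only $o(T)$ samples. The remaining samples gain a power of $T$ every $p+1$ steps.

To prove Proposition 2, we write $f=\langle Z,\psi\rangle+h$ with $Z$ a standard Gaussian vector in $\mathbb R^{2d+1}$, and freeze $h$. Wherever (2) holds, the maximizer is a Lipschitz function $X(Z)$, and hence so is $D\phi(X(Z))$. A theorem of (Dorronsoro, 1985) says that a Lipschitz map is nearly affine at most scales around most points. We apply it in the variable $Z$, which has a density whatever $\mathcal D$ and $m$ are. A variational argument then shows that every near-maximizer is close to the exact maximizer for some nearby value of $Z$.

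## 4. Discussion

Four derivatives of the kernel are worth a regret of $e^{-\Theta(t\ln t)}$, and any smaller number is worth only a polynomial rate. A geometric rate is not the optimal one for any of the classes (S$_s$).

Two questions remain open. First, the best constant in front of $t\ln t$ lies between a quantity of order $d^{-3}$ and $9$, and we have not determined it. Second, our proof of Proposition 2 needs (N). We do not know whether the same rate is attainable for degenerate kernels when quadratic growth of the sample is assumed instead.

## Appendix: Proofs

The letter $C$ denotes positive constants that depend only on $d,s,\kappa,\mathcal D,\alpha$ and may change from line to line.

We use two standard facts about a continuous centered GP $Y$ on a compact set, with standard deviation at most $u$ (Adler & Taylor, 2007).

- *Borell–TIS inequality:* $\mathbb P(\max|Y|>\mathbb E\max|Y|+\lambda u)\le e^{-\lambda^2/2}$ for $\lambda>0$.
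- *Dudley's bound:* $\mathbb E\max|Y|\le u+C\int_0^u\sqrt{\ln\mathcal N(2\eta)}\,d\eta$, where $\mathcal N$ is the covering number of the set of feature vectors.

In A.2 and A.3 we multiply $\phi$ by a smooth cutoff equal to one on a ball containing $\mathcal D$. This does not change $f$, and for some $L$ it gives, on all of $\mathbb R^d$,

$$\|D\phi(x)-D\phi(y)\|\le L|x-y|^{s-1},\qquad \|\phi(x)-\phi(y)-D\phi(y)(x-y)\|\le L|x-y|^s. \tag{4}$$

### A.1. Proof of Proposition 1

Suppose first that $\mathcal D$ has $n$ points. Write the values of $f$ as $m_i+\langle Z,u_i\rangle$, where $Z$ is standard Gaussian in $\mathbb R^n$ and the $u_i$ have Gram matrix $\kappa$. Let $I(z)$ be the first index maximizing $m_i+\langle z,u_i\rangle+c|u_i|^2$, and let $E_i=\{z:I(z)=i\}$.

If $z\in E_i$ and $z'=z+2cu_i$, then for every $j$,

$$(m_i+\langle z',u_i\rangle)-(m_j+\langle z',u_j\rangle)\ge c(|u_j|^2-|u_i|^2)+2c\langle u_i,u_i-u_j\rangle=c|u_i-u_j|^2.$$

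So (2) holds when $Z\in E_i+2cu_i$. These translates are disjoint: a point in the $i$th and the $j$th forces $u_i=u_j$, and then $E_i$ meets $E_j$. With $I=I(Z)$, their total Gaussian measure is

$$\mathbb E\exp\big(-2c\langle Z,u_I\rangle-2c^2|u_I|^2\big)\ge1-2cw-2c^2v.$$

For general $\mathcal D$, take increasing finite subsets with dense union. With at least the stated probability, (2) holds on infinitely many of them. By continuity, any limit point of the corresponding maximizers satisfies (2) on $\mathcal D$. ∎

### A.2. Proof of Proposition 2

Put $N=2d+1$, so that $p=1+d(N+1)$ and $q=2(N+2)$. We may assume that $\mathcal D$ has at least two points. The first lemma is the projection argument from Whitney's embedding theorem.

**Lemma 6.** *There are an orthogonal projection $P$ of $\mathcal H$ of rank at most $N$ and a number $a'>0$ such that $\|P\phi(x)-P\phi(y)\|\ge a'|x-y|$ on $\mathcal D$.*

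*Proof.* Let $\Sigma$ be the closure of the set of quotients $(\phi(x)-\phi(y))/|x-y|$ with $x\ne y$ in $\mathcal D$. It lies in the image of the Lipschitz map

$$(y,e,\rho)\mapsto\int_0^1D\phi(y+u\rho e)e\,du,$$

where $y$ ranges over a closed ball, $e$ over the unit sphere, and $\rho$ over $[0,\operatorname{diam}\mathcal D]$. This parameter set is compact and $2d$-dimensional. So $\Sigma$ is compact, and by (N) it avoids $0$. Hence $0\notin P\Sigma$ for some projection $P$ of finite rank.

The cone $\mathbb R\cdot P\Sigma$ has Hausdorff dimension at most $N$. If the rank of $P$ exceeds $N$, some vector in its range lies outside this cone. Projecting orthogonally along that vector lowers the rank by one and preserves $0\notin P\Sigma$. Repeat until the rank is at most $N$, and take $a'=\min_{y\in\Sigma}\|Py\|$. ∎

The second lemma is a Hilbert-valued form of Dorronsoro's theorem. We include the standard Fourier proof.

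**Lemma 7.** *Let $U$ be a $\Lambda$-Lipschitz map from $\mathbb R^N$ to a separable Hilbert space, and let*

$$\beta_k(z)=2^k\inf_{\ell\text{ affine}}\ \sup_{|y-z|\le2^{-k}}\|U(y)-\ell(y)\|.$$

*Then $\int_{|z|\le R}\sum_{k\ge0}\beta_k(z)^{N+2}\,dz$ is bounded in terms of $N$, $R$ and $\Lambda$ alone.*

*Proof.* In this proof, constants depend on $N,R,\Lambda$. Subtract $U(0)$ and multiply by a fixed smooth cutoff equal to one on $B(0,R+1)$. Now $U$ is $C$-Lipschitz and supported in a fixed ball. Applying Plancherel's theorem to its difference quotients gives $\int|\xi|^2\|\hat U\|^2\le C$.

Let $\delta=2^{-k}$, and let $U_\delta$ be the convolution of $U$ with the $\mathcal N(0,\delta^2I)$ density. For $|y|\le1$, put

$$E_k(z,y)=\delta^{-1}\big(U(z+\delta y)-U_\delta(z)-\delta\,DU_\delta(z)y\big).$$

In the variable $z$, this is $U$ acted on by the Fourier multiplier

$$\delta^{-1}\big(e^{i\delta\xi\cdot y}-e^{-\delta^2|\xi|^2/2}(1+i\delta\xi\cdot y)\big),$$

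whose modulus is at most $C\delta^{-1}\min(\delta|\xi|,1)^2$. The squares of these bounds sum over $k$ to at most $C|\xi|^2$. Therefore

$$\sum_k\int_{\mathbb R^N}\int_{|y|\le1}\|E_k(z,y)\|^2\,dy\,dz\le C.$$

Fix $z$ with $|z|\le R$. The map $E_k(z,\cdot)$ is $C$-Lipschitz, and its maximal norm $M$ satisfies $\beta_k(z)\le M\le C$. Its norm is thus at least $M/2$ on a subset of the unit ball of volume at least $M^N/C$. So $\beta_k(z)^{N+2}\le C\int_{|y|\le1}\|E_k(z,y)\|^2dy$. ∎

We now prove the proposition.

**Step 1: the maximizer as a Lipschitz map.** Let $\psi(x)\in\mathbb R^N$ be the coordinates of $P\phi(x)$ in an orthonormal basis, padded with zeros if necessary. Then $f=f_Z$, where

$$f_z(x)=\langle z,\psi(x)\rangle+h(x),$$

$Z$ is standard Gaussian, and $h$ is a continuous process independent of $Z$. Choose $c$ so that (2) fails with probability at most $\alpha/4$. Choose $R$ so that $\mathbb P(|Z|>R)\le\alpha/8$.

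Fix $h$. Let $G$ be the compact set of those $z$ with $|z|\le R$ for which $f_z$ satisfies (2). We need only consider $h$ for which $G$ is non-empty. For $z\in G$, let $X(z)$ be the maximizer of $f_z$. Adding the inequalities (2) for $z,z'\in G$ gives

$$2c\|\phi(X(z))-\phi(X(z'))\|^2\le\langle z-z',\psi(X(z))-\psi(X(z'))\rangle.$$

Since $P$ is a contraction, (N) shows that $X$ is $1/(2ca)$-Lipschitz. Extend it to a map $\mathbb R^N\to\mathbb R^d$ with the same constant, by Kirszbraun's theorem. Define

$$U(z)=\big(D\phi(X(z)),\ \operatorname{dist}(z,G)\big)\in\mathcal H^d\times\mathbb R.$$

By (4), $U$ is Lipschitz with a constant independent of $h$.

By Lemma 7 and Markov's inequality, there is $C_1$ such that the set of $z$ with $|z|\le R$ and $\sum_k\beta_k(z)^{N+2}>C_1$ has Gaussian measure at most $\alpha/8$. It therefore suffices to prove (3) for $f_{z_0}$ whenever

$$z_0\in G\quad\text{and}\quad\sum_k\beta_k(z_0)^{N+2}\le C_1. \tag{5}$$

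Indeed, $\operatorname{wid}\mathcal S(\varepsilon)$ is an upper semicontinuous function of $f\in C(\mathcal D)$. The conclusion is thus a measurable event, and Fubini's theorem applies without any measurable choice of the extension.

**Step 2: consequences of flatness.** Let $\delta=2^{-k}$, and suppose that $\beta_k(z_0)<\beta\le1/8$. Choose an affine map $\ell$ within $\beta\delta$ of $U$ on the closed ball $B=B(z_0,\delta)$.

Let $\ell_0$ be the last coordinate of $\ell$. We have $\ell_0\ge-\beta\delta$ on $B$ and $\ell_0(z_0)\le\beta\delta$. Hence $\ell_0(z)=2\ell_0(z_0)-\ell_0(2z_0-z)\le3\beta\delta$ on $B$, and

$$\operatorname{dist}(z,G)\le\eta:=4\beta\delta\le\delta/2\qquad(z\in B). \tag{6}$$

Let $V$ be spanned by $\phi(X(z_0))$ and by the values of the $d$ components of $\ell$ that lie in $\mathcal H$. Then $\dim V\le1+d(N+1)=p$. If $\Pi$ is the projection onto $V^\perp$, we have

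$$\|\Pi D\phi(X(z))\|\le\beta\delta,\qquad\|\Pi\phi(X(z))\|\le C\beta\delta^2\qquad(z\in B). \tag{7}$$

The first bound is immediate. The second follows by integrating the first along the image under $X$ of the segment $[z_0,z]$, a curve of length at most $C\delta$.

**Step 3: near-maximizers are close to $X(B)$.** We use the variational argument of (Brøndsted & Rockafellar, 1965). Let $x$ belong to the set $\mathcal S(\varepsilon)$ of $f_{z_0}$. Put

$$\Delta(z)=\max f_z-f_z(x)\ge0,\qquad\lambda=2\varepsilon/\delta.$$

Let $z_1$ minimize $\Delta(z)+\lambda|z-z_0|$. Since $\Delta(z_0)\le\varepsilon$, we have $|z_1-z_0|\le\delta/2$. By minimality,

$$\Delta(z)-\Delta(z_1)\ge-\lambda|z-z_1|\quad\text{for all }z. \tag{8}$$

By (6), there is $z_2\in G\cap B$ with $|z_2-z_1|\le\eta$. Put $y=X(z_2)$ and $e=\psi(y)-\psi(x)$. For all $z$ and all $x'\in\mathcal D$, inequality (2) at $z_2$ gives

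$$f_z(x')-f_z(y)\le-c|\psi(x')-\psi(y)|^2+|z-z_2|\,|\psi(x')-\psi(y)|\le\frac{|z-z_2|^2}{4c}.$$

Together with $\max f_{z_1}\ge f_{z_1}(y)$, this yields

$$\Delta(z)-\Delta(z_1)\le\langle z-z_1,e\rangle+\frac{|z-z_2|^2}{4c}.$$

If $e\neq0$, take $z=z_1-\eta e/|e|$ and compare with (8). We get $-\lambda\eta\le-\eta|e|+\eta^2/c$, that is, $|e|\le\lambda+\eta/c$. By Lemma 6,

$$|x-y|\le C(\varepsilon/\delta+\beta\delta).$$

Now (4) and (7) give $\|\Pi\phi(x)\|\le C\beta\delta^2+\beta\delta|x-y|+L|x-y|^2$. As $V$ does not depend on $x$, we conclude that

$$\operatorname{wid}\mathcal S(\varepsilon)\le C_2\big(\beta\delta^2+\varepsilon^2/\delta^2\big)\quad\text{for every }\varepsilon>0. \tag{9}$$

**Step 4: counting scales.** Given $\theta$, let $i\ge1$ be the least integer with $2C_24^{-i}<\theta$. For $j\ge i$, apply (9) with $\varepsilon=4^{-j}$, $k=j-i$ and $\beta=16^{-i}$. Unless $\beta_{j-i}(z_0)\ge16^{-i}$, it gives

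$$\operatorname{wid}\mathcal S(4^{-j})\le2C_24^{-i}4^{-j}<\theta4^{-j}.$$

By (5), the number of exceptional $j\ge0$ is at most $i+C_116^{i(N+2)}\le C\theta^{-q}$. ∎

### A.3. Proof of Theorem 3

**Lemma 8 (Envelope).** *With probability at least $1-\alpha/2$, we have $\mathcal R_{t+1}\subseteq\mathcal S(4b_t)$ for all $t\ge0$.*

*Proof.* The set $\mathcal R_t$ is determined by the first $t$ observations. By (1) and the Borell–TIS inequality for the posterior, $\max_{\mathcal R_t}|f-\mu_t|>b_t$ has probability at most $\alpha/(4(t+1)^2)$. These probabilities sum to less than $\alpha/2$.

Suppose that none of these events occurs, and that $x_M\in\mathcal R_t$. For $y\in\mathcal R_t$ we have $\mu_t(x_M)+b_t\ge f(y)\ge\mu_t(y)-b_t$, so $x_M\in\mathcal R_{t+1}$. By induction, $x_M$ is never discarded. For $x\in\mathcal R_{t+1}$ it follows that $f(x)\ge\mu_t(x_M)-3b_t\ge f(x_M)-4b_t$. ∎

**Lemma 9 (Thickness).** *If $\operatorname{diam}\mathcal R_t\le\rho$ and $\bar\sigma_t\le u$, where $u>0$, then*

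$$b_t\le Cu\sqrt{\ln(2+\rho^s/u)+\ln(t+2)}.$$

*Proof.* For $0<\eta\le u$, cover $\mathcal R_t$ by $C(1+\rho\eta^{-1/s})^d$ subsets of diameter at most $(\eta/L)^{1/s}$. The bounds (4) also hold for $\phi_t$. So on each subset, $\phi_t$ stays within $\eta$ of the ball of radius $u$ in a subspace of dimension at most $d+1$. That ball is covered by $(3u/\eta)^{d+1}$ balls of radius $\eta$. Thus

$$\ln\mathcal N(2\eta)\le C\ln(2+\rho^s/u)+C\ln(u/\eta).$$

The claim follows from Dudley's bound and (1). ∎

The next lemma adapts a known estimate for greedy approximation (Binev et al., 2011) to shrinking regions.

**Lemma 10 (Greedy Sampling).** *Let $t_0<\dots<t_n$. Suppose that $\phi(x_{t_0}),\dots,\phi(x_{t_n})$ all lie within $\eta$ of a subspace $V$ of dimension at most $n$. Then $\bar\sigma_{t_n-1}\le2^{n+1}\eta$.*

*Proof.* Put $u_i=\bar\sigma_{t_i-1}$. These numbers are non-increasing, and we may assume $u_n>0$. The vectors $e_i=\phi_{t_i-1}(x_{t_i})/u_i$ are orthonormal.

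Let $a_{ij}=\langle\phi(x_{t_i}),e_j\rangle$. Then $a_{ii}=u_i$, and $a_{ij}=0$ for $j>i$. For $j<i$ we have $|a_{ij}|\le\sigma_{t_j-1}(x_{t_i})\le u_j$, because the regions are nested.

Choose a unit vector $\sum_jv_je_j$ orthogonal to $V$. Then $|\sum_ja_{ij}v_j|\le\eta$ for every $i$, so

$$u_i|v_i|\le\eta+\sum_{j<i}u_j|v_j|.$$

By induction, $u_i|v_i|\le2^i\eta$. Since $\sum_i|v_i|\ge1$, we get $u_n\le\sum_iu_i|v_i|\le2^{n+1}\eta$. ∎

We now prove the theorem. Intersect the event of Lemma 8 with that of Proposition 2 if $s=2$, and with that of Proposition 1, for a small enough $c$, if $s<2$. The intersection has probability at least $1-\alpha$, and the rest of the argument is deterministic. By (2) and (N), $\operatorname{diam}\mathcal S(\varepsilon)\le C\sqrt\varepsilon$.

The number $b_0$ is a constant that does not depend on $m$. Choose an integer $j_0\le0$ with $4^{-j_0}\ge4b_0$. Then $\mathcal R_1\subseteq\mathcal S(4^{-j_0})$. Since $x_T\in\mathcal R_{T-1}$, we have $r(x_T)\le4^{-j_0}$ for all $T\ge2$. It therefore suffices to treat $T$ larger than a constant.

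Fix such a $T$. We consider levels $\varepsilon=4^{-j}$ with $j\ge j_0$, and if $s<2$ we also require $\varepsilon\ge T^{-\gamma}$. For $t\le T$ and $\theta\ge1/T$, Lemmas 8 and 9 give

$$\mathcal R_t\subseteq\mathcal S(\varepsilon),\quad\bar\sigma_t\le\theta\varepsilon\quad\Longrightarrow\quad\mathcal R_{t+1}\subseteq\mathcal S\big(C_3\theta\varepsilon\sqrt{\ln T}\big). \tag{10}$$

Here we used that $\varepsilon^{s/2}/(\theta\varepsilon)$ is at most a fixed power of $T$.

Suppose that $\mathcal R_t\subseteq\mathcal S(\varepsilon)$, so that all later samples lie in $\mathcal S(\varepsilon)$. Each of the following two moves is valid provided that it ends by time $T$.

*Slow move.* Let $\theta=1/(4C_3\sqrt{\ln T})$, and define $\delta$ by $2^{d+2}L\delta^s=\theta\varepsilon$. Cover $\mathcal S(\varepsilon)$ by $M\le C(1+\sqrt\varepsilon/\delta)^d$ sets of diameter at most $\delta$. By (4), on each of them $\phi$ is within $L\delta^s$ of a subspace of dimension at most $d+1$. Among the next $n=(d+1)M+1$ samples, some $d+2$ lie in the same set. Lemma 10 gives $\bar\sigma_{t+n-1}\le\theta\varepsilon$. By (10),

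$$\mathcal R_{t+n}\subseteq\mathcal S(\varepsilon/4),\qquad n\le C\varepsilon^{-d(1/s-1/2)}(\ln T)^{d/(2s)}. \tag{11}$$

*Fast move.* Call a level good if $\operatorname{wid}\mathcal S(\varepsilon)<T^{-1/(q+1)}\varepsilon$. At a good level, Lemma 10 applied to the next $p+1$ samples gives $\bar\sigma_{t+p}\le2^{p+1}T^{-1/(q+1)}\varepsilon$. Apply (10) and round up to a power of four. For large $T$, this gives a level $\varepsilon'$ with

$$\mathcal R_{t+p+1}\subseteq\mathcal S(\varepsilon'),\qquad\varepsilon'\le T^{-1/(q+2)}\varepsilon.$$

**Part (a).** Start at time $1$ and level $4^{-j_0}$. Make a fast move at each good level and a slow move at each other level. Stop when the next move would end after time $T-1$.

No level is visited twice. By (3), at most $CT^{q/(q+1)}$ levels are not good. By (11), the slow moves, including a possible unfinished one, account for at most $CT^{q/(q+1)}(\ln T)^{d/4}=o(T)$ samples. For large $T$ there are therefore at least $T/(p+2)$ fast moves, and

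$$r(x_T)\le4^{-j_0}\,T^{-T/((p+2)(q+2))}=4^{-j_0}e^{-\tau T\ln T}.$$

**Part (b).** Let $\varepsilon_*=A_0T^{-\gamma}(\ln T)^{1/(2-s)}$ with $A_0\ge1$. Make slow moves until the level is at most $\varepsilon_*$. Since $d(1/s-1/2)=1/\gamma$, the bounds on $n$ in (11) form a geometric series. Its sum is at most

$$C\varepsilon_*^{-1/\gamma}(\ln T)^{d/(2s)}=CA_0^{-1/\gamma}T.$$

For a large constant $A_0$ this is at most $T/2$, and so $r(x_T)\le\varepsilon_*$. ∎

### A.4. Proof of Theorem 4

**The kernels.** Let $\chi\ge0$ be smooth, radial and supported in $B(0,1/2)$, with $\int\chi^2=1$. Put $\kappa_0=\chi*\chi$. Then $\kappa_0(0)=1$ and $\kappa_0(x)=0$ for $|x|\ge1$. Moreover, $\hat\kappa_0=\hat\chi^2$ is non-negative, and it is bounded away from zero on $\{|\xi|\le1\}$.

Let $g_0,g_1,\dots$ be independent smooth stationary GPs with covariance $\kappa_0$. Define

$$g(x)=\sum_{k\ge0}a_k\,g_k(x/\delta_k),\qquad a_k=\frac{\delta_k^s}{(k+1)^2}.$$

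Here $\delta_0=1$. For $k\ge1$, we take $\delta_k=2^{-k}$ if $s=2$, and $\delta_k=e^{-k!}$ if $s<2$.

The kernel $\sum_ka_k^2\kappa_0((x-y)/\delta_k)$ is of class $C^{2s}$, because $\sum_ka_k^2\delta_k^{-2s}<\infty$. The derivative of the feature map of the $k$th term has Hölder norm of order $s-1$ at most $C(k+1)^{-2}$, so (S$_s$) holds. The term $k=0$ alone gives (N).

Apply the Borell–TIS inequality on each of the $\mathcal O(\delta_k^{-d})$ unit cubes covering $\mathcal D/\delta_k$, and then the Borel–Cantelli lemma. This gives an almost surely finite $K$ with

$$\|g_k\|_{C^2(\mathcal D/\delta_k)}\le K\sqrt{\ln(e/\delta_k)}\quad\text{for all }k. \tag{12}$$

Hence the series for $g$ converges in $C^1(\mathcal D)$, and in $C^2(\mathcal D)$ if $s=2$.

For $m=\sqrt{1-|x|^2}$, the infinite slope at the boundary forces $x_M\in\mathcal D^\circ$. For $m=0$, the support of the law of $f$ contains $\kappa(\cdot,0)$, which is positive at $0$ and vanishes on $\partial\mathcal D$. So $x_M\in\mathcal D^\circ$ with positive probability.

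From now on we condition on the random seed of the algorithm.

**Part (a).** Keeping only the term with $2^{k-1}<\max(|\xi|,1)\le2^k$ shows that the spectral density satisfies

$$\hat\kappa(\xi)\ge C^{-1}(1+|\xi|)^{-d-4}\ln^{-4}(e+|\xi|).$$

Fix a smooth function $\zeta_0$ supported in the open unit ball, with $\partial_1\zeta_0(0)=1$. For $0<\rho\le1$, the function $\zeta=\zeta_0((\cdot-x)/\rho)$ has

$$\|\zeta\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat\zeta|^2/\hat\kappa\le C\rho^{-4}\ln^4(e/\rho).$$

Let $\rho_t=\min(1,\operatorname{dist}(x_{t+1},\{x_1,\dots,x_t\}))$, with $\rho_0=1$. Suppose that $\rho_t>0$ and $x_{t+1}\in\mathcal D^\circ$, and take $x=x_{t+1}$ and $\rho=\rho_t$. Then $\zeta$ is orthogonal to $\phi(x_1),\dots,\phi(x_t)$. So, given the first $t$ observations, $\partial_1f(x_{t+1})$ is Gaussian with standard deviation at least

$$\frac{|\partial_1\zeta(x_{t+1})|}{\|\zeta\|_{\mathcal H}}\ge\frac{\omega(\rho_t)}{C},\qquad\omega(\rho):=\frac{\rho}{\ln^2(e/\rho)}.$$

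Almost surely, therefore, this derivative is non-zero at every such $t$. By the Borel–Cantelli lemma, at all large such $t$,

$$|\partial_1f(x_{t+1})|\ge t^{-2}\omega(\rho_t). \tag{13}$$

Suppose that $x_M\in\mathcal D^\circ$, and let $\Delta_t=\min_{i\le t}|x_i-x_M|$. Since $\nabla f(x_M)=0$, the point $x_M$ is never sampled, so $\Delta_t>0$. By Proposition 1 and (N), $r_t^*\ge c'\Delta_t^2$ for a random $c'>0$. We may thus assume that $\Delta_t\to0$.

If $t$ is large and $\Delta_{t+1}<\Delta_t/2$, then $|x_{t+1}-x_M|=\Delta_{t+1}$ and $\rho_t\ge\Delta_t/2$. As $f$ is $C^2$ near $x_M$ and $\omega$ is increasing, (13) gives $K'\Delta_{t+1}\ge t^{-2}\omega(\Delta_t/2)$ for a finite random $K'$.

Put $\ell_t=\ln(2e/\Delta_t)$. Whether or not $\Delta_{t+1}<\Delta_t/2$, we obtain

$$\ell_{t+1}\le\ell_t+2\ln t+2\ln\ell_t+\mathcal O(1).$$

Induction gives $\ell_t=\mathcal O(t^2)$. Substituting this into the recursion gives $\ell_t=\mathcal O(t\ln t)$, and substituting once more gives $\ell_t\le(4+o(1))\,t\ln t$. Hence $r_t^*\ge e^{-(8+o(1))t\ln t}$, which proves (a).

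**Part (b).** As in (Grünewälder et al., 2010), the obstacle is a large number of independent narrow peaks. Fix $0<u_0<u_1<u_2<u_3<1-s/2$. At scale $k$, write

$$\delta=\delta_k,\qquad T_k=\lfloor\delta^{-du_0}\rfloor,\qquad\lambda_i=\sqrt{2du_i\ln(1/\delta)}\quad(i=1,2).$$

Decompose $f=f_{<k}+a_kg_k(\cdot/\delta)+f_{>k}$, where $f_{<k}$ includes $m$. By (12), $\max|f_{>k}|=o(a_k)$.

*The algorithm sees no large value of $g_k$.* For a unit lattice cube $Q$, let $E_Q$ be the event that some $x_t/\delta$ with $t\le T_k$ lies within distance $1$ of $Q$. Before the first such sample, the observations involve $g_k$ only at distance greater than $1$ from $Q$. So $E_Q$ is independent of the restriction of $g_k$ to $Q$. Also $\sum_Q\mathbb P(E_Q)\le CT_k$. By the Borell–TIS inequality,

$$\mathbb P\Big(\max_{t\le T_k}g_k(x_t/\delta)>\lambda_1\Big)\le CT_k\,e^{-(\lambda_1-C)^2/2}=\delta^{d(u_1-u_0)+o(1)}.$$

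This is summable in $k$. Almost surely, for all large $k$,

$$\max_{t\le T_k}f(x_t)\le\max f_{<k}+a_k\lambda_1+o(a_k). \tag{14}$$

*A larger value exists near the top of $f_{<k}$.* Let $y_k$ be the maximizer of $f_{<k}$. It is independent of $g_k$. Consider the points $y_k+\delta n$ with $n\in\mathbb Z^d$ and $|n|\le\delta^{-u_3}$. The corresponding values of $g_k(\cdot/\delta)$ are independent standard Gaussians. The probability that they are all below $\lambda_2$ is at most $\exp(-\delta^{-d(u_3-u_2)+o(1)})$, which is summable.

Since $f_{<k}\to f$ uniformly, $y_k\to x_M$. Suppose that $x_M\in\mathcal D^\circ$. For large $k$, the points above then lie in $\mathcal D$, and $\nabla f_{<k}(y_k)=0$. By (12), the Hessian of $f_{<k}$ near $x_M$ is $\mathcal O(\delta_{k-1}^{-1})=\mathcal O(\delta^{-1/k})$. At each of these points, $f_{<k}$ is therefore within $\mathcal O(\delta^{2-2u_3-1/k})$ of its maximum. This is $o(a_k)$, because $2-2u_3>s$. Almost surely on this event, for all large $k$,

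$$\max f\ge\max f_{<k}+a_k\lambda_2-o(a_k). \tag{15}$$

Since $\lambda_2-\lambda_1\to\infty$, inequalities (14) and (15) give

$$r_{T_k}^*\ge a_k=T_k^{-s/(du_0)+o(1)}.$$

Finally, let $u_0$ increase to $1-s/2$ along a sequence. Then $s/(du_0)\to\gamma$, which proves (b). ∎
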